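\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimal Inference on Aggregated Intersection Bounds\\ without a Margin Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes optimal inference on the covariate average of a minimum of regression functions. It imposes no margin assumption, allows ties, and allows infinitely many constraints. The regression functions have smoothness $s$ in $p$ covariates. At each interior distribution $P$, the shortest uniformly valid confidence interval has length of order $N^{-1/2}+\omega_N(P)$, where $\omega_N(P)$ is the value of an explicit convex program. A uniformly valid interval can have the oracle property at $P$ if and only if $\omega_N(P)=o(N^{-1/2})$. I construct an interval that is valid for every first-stage learner and attains the optimal order wherever the learner is sufficiently accurate. Robustness to failure of the margin assumption is asymptotically free at all distributions that satisfy it if and only if $s>p/3$. With ties, the optimal length is of order $N^{-2s/(4s+p)}$. I apply the results to Roy model bounds and Horowitz--Manski--Lee bounds.
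\end{abstract}

\section{Introduction}

Covariates tighten bounds on partially identified parameters. The tightened bound is often an average of covariate-specific minima,
\begin{equation}\label{eq:target}
\psi_0=\E\big[\min_{t\in\T}t'\nu_0(X)\big],
\end{equation}
where $\nu_0$ is a vector of regression functions and $\T$ is a known set. \citet{Semenova} calls such parameters aggregated intersection bounds and proves an oracle property for them: the Wald interval built on an estimated minimizer behaves as if the minimizer were known. That result rests on a margin assumption, which limits the share of individuals for whom two constraints are nearly tied. Her paper identifies the relaxation of this assumption as an open question. The assumption concerns differences of regression functions that are too small for the first stage to resolve, so it is difficult to assess from the fitted values.

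This paper asks for the best two-sided inference on $\psi_0$ when the assumption is dropped altogether. The model restricts $\nu_0$ only through its smoothness $s$ on $[0,1]^p$, and an interval is called \emph{honest} if it covers $\psi_0$ uniformly over the model. I answer the question separately for each distribution $P$ in the interior of the model. The answer is expressed through a modulus $\omega_N(P)$, defined in \eqref{eq:omega}. It measures the largest change in $\psi_0$ that can be produced by heterogeneity too weak to detect.

There are three main findings. First, no honest interval is shorter than a multiple of $N^{-1/2}+\omega_N(P)$ at $P$. Second, I construct an interval that is honest for \emph{every} first-stage learner and attains this order, with no logarithmic loss, wherever the learner is sufficiently accurate. With a spline first stage, one procedure is optimal simultaneously at all sufficiently smooth distributions, whatever their pattern of ties and near ties. Third, an honest interval can have the oracle property at $P$ if and only if
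\[
\sqrt N\,\omega_N(P)\to0 .
\]
This necessary and sufficient condition takes the place of the margin assumption.

Evaluating the modulus gives sharp thresholds. If $s>p/3$, the proposed interval coincides asymptotically with the oracle interval whenever the usual margin assumption happens to hold and the first stage converges slightly faster than $N^{-1/4}$. It remains valid when either condition fails. If $s\le p/3$, no interval can do this. For a linear treatment effect that changes sign, the threshold is $\min\{p/3,(p+1)/4\}$. If ties have positive probability, the optimal length is of order $N^{-2s/(4s+p)}$, so no interval of root-$N$ length at such a distribution is honest.

Section \ref{sec:lit} discusses related work. Section \ref{sec:setup} defines the problem and the modulus, and Section \ref{sec:overview} constructs the interval. Section \ref{sec:theory} states the results. Section \ref{sec:appl} contains the applications. Appendix \ref{sec:proofs} contains the proofs.

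\subsection{Literature Review}\label{sec:lit}

\paragraph{Bounds and optimal welfare.}
Root-$N$ inference on parameters of the form \eqref{eq:target} with a unique minimizer is developed by \citet{LvdL}, \citet{Levis}, \citet{Semenova}, \citet{CCG} and \citet{KS}. \citet{LvdL}, \citet{Shi} and \citet{Whitehouse} also allow exact ties, where regular estimation fails \citep{HP}. They control the bias through a margin or density condition on the nonzero gaps. \citet{JLS} need no such condition, and their guarantee for each sharp bound is one-sided. To the best of my knowledge, neither the optimal length of a two-sided interval without a margin condition nor a necessary and sufficient condition for an honest oracle interval has been given before.

\paragraph{Honest confidence intervals and testing.}
For linear functionals, the length of honest intervals is governed by a two-point modulus of continuity \citep{CaiLow,AK}. \citet{CLX} use a separate benchmark for each regression function, as I do here. For \eqref{eq:target}, two-point comparisons do not suffice. The least favorable alternatives are mixtures of bumps with random signs, a device from nonparametric testing \citep{IS}. Testing rates that depend on the null distribution appear in \citet{VV} and \citet{BW}. The program that defines $\omega_N$ resembles the interpolation between the $\ell_1$ and $\ell_2$ norms in \citet{BCG}. The idea of measuring the error of a pilot estimator by a quadratic $U$-statistic is taken from \citet{RvdV}, and \citet{LMR} use such statistics to test for the bias of debiased estimators. The contribution here is to identify the weighting across locations and resolutions under which the upper and lower bounds for \eqref{eq:target} agree at each distribution.

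\section{Setup}\label{sec:setup}

The data are $N\ge4$ independent copies of $W=(X,(A_j,Y_j)_{j=1}^d)$, where $X\in[0,1]^p$ has density $f_X$ and $A_j\in\{0,1\}$. The dimensions $p$ and $d$ are fixed. Define
\[
\nu_{j0}(x)=\E[Y_j\mid A_j=1,X=x],\qquad \mu_{j0}(x)=\Pr(A_j=1\mid X=x).
\]
Let $\T\subset\R^d$ be any nonempty compact set, rescaled to lie in the Euclidean unit ball. The function $G(v)=\min_{t\in\T}t'v$ is concave and $1$-Lipschitz, and the target is $\psi_0=\psi(P)=\E[G(\nu_0(X))]$. The vector of signals $\rho$ has coordinates
\[
\rho_j(W,\nu)=\nu_j(X)+\frac{A_j(Y_j-\nu_j(X))}{\mu_{j0}(X)} .
\]
Its conditional mean given $X$ is $\nu_0(X)$ for every $\nu$. Fix a measurable minimizer $t_0(x)$ of $t'\nu_0(x)$, and let $\rho_0(W)=t_0(X)'\rho(W,\nu_0)$ and $V_0=\Var(\rho_0(W))$.

\begin{example}[Optimal Welfare]\label{ex:welfare}
Let $D\in\{1,\dots,d\}$ be an unconfounded treatment. Take $A_j=1\{D=j\}$, $Y_j=Y$ and $\T=\{-\mathbf e_1,\dots,-\mathbf e_d\}$, where $\mathbf e_j$ is the $j$th unit vector. Then $-\psi_0$ is the welfare of the best treatment rule.
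\end{example}

\begin{example}[Conditional Programs]
Let $\nu_0$ collect conditional probabilities of observable cells, and let $\T$ be the set of dual vertices of a linear program with right-hand side $\nu_0(x)$. Then $\psi_0$ is the covariate-assisted bound of \citet{KS}. Fr\'echet--Hoeffding, Balke--Pearl and discrete-outcome Makarov bounds are special cases. An infinite $\T$ accommodates conic programs with a compact dual feasible set.
\end{example}

\begin{definition}[Honesty and the Oracle Property]
Fix $\alpha\in(0,1/2)$ and a model $\mathcal P$. A sequence of intervals $CI$ is \emph{honest} if $\liminf_N\inf_{P\in\mathcal P}\Pr_P(\psi(P)\in CI)\ge1-\alpha$. It has the \emph{oracle property at $P$} if its endpoints equal
\[
\frac1N\sum_{i=1}^N\rho_0(W_i)\mp z_{1-\alpha/2}\sqrt{V_0/N}+o_P(N^{-1/2}).
\]
\end{definition}

The benchmark depends on the curvature of $G$. Define
\[
\Gamma(v,u)=2G(v)-G(v+u)-G(v-u),\qquad \Delta(v,b)=\max_{\|u\|\le b}\Gamma(v,u).
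\]
For two constraints, $\T=\{t,\tilde t\}$, there is a closed form:
\begin{equation}\label{eq:two}
\Delta(\nu_0(x),b)=\|t-\tilde t\|\,(b-|g(x)|)_+,\qquad g(x)=(t-\tilde t)'\nu_0(x)/\|t-\tilde t\| .
\end{equation}
Let $\Q_k$ be the partition of $[0,1]^p$ into dyadic cubes of side $h_k=2^{-k}$, for levels $k=0,1,\dots$. For $Q\in\Q_k$, write
\[
|Q|=h_k^p,\qquad b_Q=b_k=h_k^s,\qquad \lambda_Q=\lambda_k=Nb_k^2h_k^p .
\]
A bump of smoothness $s$ on $Q$ has height of order $b_Q$ and squared signal-to-noise ratio of order $\lambda_Q$.

\begin{definition}[Modulus]
With sums running over the dyadic cubes of all levels,
\begin{equation}\label{eq:omega}
\omega_N(P)=\sup\Big\{\sum_Q\pi_Q\int_Q\Delta(\nu_0(x),b_Q)\,dx:\quad 0\le\pi_Q\le1,\quad\sum_Q\pi_Q^2\lambda_Q^2\le1\Big\}.
\end{equation}
\end{definition}

To interpret \eqref{eq:omega}, place a bump of random sign on cube $Q$ with probability $\pi_Q$. The objective measures the resulting fall in $\psi_0$. The constraint keeps the bumps jointly undetectable.

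\section{Overview of Estimation and Inference}\label{sec:overview}

The starting point is the envelope score estimator of \citet{Semenova}, computed with a single split.

\begin{definition}[Estimator]
Use $n_0\le N/2$ observations to fit $\widehat\nu:[0,1]^p\to[-1,1]^d$ by any measurable method. Let $\widehat t(x)$ be a measurable minimizer of $t'\widehat\nu(x)$. Index the remaining $n=N-n_0$ observations by $i=1,\dots,n$. Let $\widehat\psi$ and $\widehat V$ be the sample mean and variance of $\widehat t(X_i)'\rho(W_i,\widehat\nu)$ over these observations.
\end{definition}

Given the first stage, the bias of $\widehat\psi$ is the regret
\[
\mathcal R=\int\big[\widehat t(x)'\nu_0(x)-G(\nu_0(x))\big]f_X(x)\,dx\ \ge0 .
\]
I construct an upper confidence bound for $\mathcal R$. Each cube is assigned the regret that a first-stage error of order $b_Q$ could cause there. Part of this amount is added to the bound outright. The rest is added only if the residuals fail to exclude such errors.

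Let $\Phi_Q(x,\tilde x)$ be the kernel of the orthogonal projection $\Pi_Q$ of $L_2(Q,dx)$ onto polynomials of degree at most $\lfloor s\rfloor$, extended by zero outside $Q\times Q$. Put $\Lambda^2=\max_x\Phi_{[0,1]^p}(x,x)$. With $L$ and $\kappa$ from Assumption \ref{ass:model} below, set
\[
C_1=2^{s+2}\sqrt d\,\Lambda(1+L)/\kappa^2,\qquad C_2=170\,d\Lambda^2/\kappa .
\]
Let $J$ be the first level with $N^2h_J^{4s+p}\le1$.

\begin{definition}[Weights]\label{def:weights}
For cubes of level at most $J$, let $\widehat a_Q=\kappa^{-1}\int_Q\Delta(\widehat\nu(x),C_1b_Q)\,dx$. Let $\mathcal G$ be the set of cubes of level less than $J$ on which $\widehat\nu$ is uniformly within $(1+L)b_Q$ of a vector of polynomials of degree at most $\lfloor s\rfloor$. If $\sum_{Q\in\mathcal G:\widehat a_Q>0}\lambda_Q^2\le1$, set $\tau=0$. Otherwise let $\tau>0$ solve
\[
\sum_{Q\in\mathcal G}\min\{\lambda_Q,\ \widehat a_Q/(\tau\lambda_Q)\}^2=1 .
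\]
Set $w_Q=\min\{\widehat a_Q,\tau\lambda_Q^2\}1\{Q\in\mathcal G\}$ and $\alpha_1=\min\{\alpha/2,(\sqrt N\tau)^{1/2}\}$. Read $\tau/\alpha_1$ as zero if $\tau=0$.
\end{definition}

\begin{definition}[Regret Bound]\label{def:U}
Let $\varepsilon(W)=(A_j(Y_j-\widehat\nu_j(X)))_{j=1}^d$. For $k=0,\dots,J$, define
\begin{align*}
T_k&=\sum_{\mathrm{level}(Q)\le J}\widehat a_Q-\sum_{\mathrm{level}(Q)<k}w_Q,\\
\widehat B_k&=\frac1{n(n-1)}\sum_{i\ne l}\ \sum_{\mathrm{level}(Q)<k}\frac{w_Q}{b_Q^2|Q|}\,\Phi_Q(X_i,X_l)\,\varepsilon(W_i)'\varepsilon(W_l).
\end{align*}
A number $u\in\{2^m:m\in\mathbb Z\}$ is \emph{rejected} if $T_J\le u/2$ and, for $k(u)=\min\{k:T_k\le u/2\}$,
\[
2\widehat B_{k(u)}+C_2\tau/\alpha_1<u/2 .
\]
Let $\widehat U$ be twice the largest $u$ that is not rejected, and zero if all are rejected.
\end{definition}

The bound is finite because $k(u)=0$ for large $u$ and $\widehat B_0=0$. With $\widehat\sigma=\widehat V^{1/2}+N^{-1/8}$ and $z=z_{1-(\alpha-\alpha_1)/2}$, the proposed interval is
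\begin{equation}\label{eq:ci}
\widehat{CI}=\big[\widehat\psi-\widehat U-z\widehat\sigma/\sqrt n,\ \ \widehat\psi+z\widehat\sigma/\sqrt n\big].
\end{equation}

\begin{remark}[Inputs]
Like other bias-aware intervals \citep{AK}, \eqref{eq:ci} uses the constants that define the model. It requires no margin exponent, first-stage rate or estimate of $f_X$. The constants $C_1$ and $C_2$ are chosen to keep the proofs short and are conservative.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

Write $[\nu]_s\le L$ if, on every axis-parallel cube in $[0,1]^p$ with side $h$, the function $\nu$ is uniformly within $Lh^s$ of a vector of polynomials of degree at most $\lfloor s\rfloor$. By Taylor's theorem, H\"older functions of order $s$ have this property for some $L$.

\begin{assumption}[Model]\label{ass:model}
For known constants $s,L,\kappa>0$, every $P\in\mathcal P$ satisfies $[\nu_0]_s\le L$, $f_X\le1/\kappa$, and, for all $j$, $|Y_j|\le1$ and $f_X\mu_{j0}\ge\kappa$. The propensity scores $\mu_{j0}$ are known.
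\end{assumption}

Corollary \ref{cor:prop} treats unknown propensity scores. The next assumption is used only for the impossibility results. It says that the model permits small smooth changes of $\nu_0$.

\begin{assumption}[Interior Point]\label{ass:int}
At $P\in\mathcal P$, $\Pr(t_0(X)\ne0)>0$. There are a bounded $\zeta(W)\in\R^d$ and $c_P>0$ with the following property. Whenever $\sup_x\|\theta(x)\|\le c_P$ and $[\theta]_s\le c_P$, the law $dP_\theta=(1+\theta(X)'\zeta(W))\,dP$ belongs to $\mathcal P$, has regression function $\nu_0+\theta$, and has the same $f_X$ and propensity scores as $P$.
\end{assumption}

\noindent\textbf{Example \ref{ex:welfare} (continued).} Let $\mathcal P$ contain all laws obeying Assumption \ref{ass:model}. Suppose that $[\nu_0]_s<L$ and that the conditional variances $\sigma_j^2(x)$ of $Y$ in each arm are bounded away from zero. Then Assumption \ref{ass:int} holds with $\zeta_j=A_j(Y-\nu_{j0}(X))/\sigma_j^2(X)$.

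\subsection{Discussion of the Modulus}

Define the average curvature and a smoothed version of it,
\[
M(b)=\int_{[0,1]^p}\Delta(\nu_0(x),b)\,dx,\qquad \mathcal E_P(\delta)=\int_1^\infty M(\delta u)\,u^{-3}\,du .
\]

\begin{proposition}[Order of the Modulus]\label{prop:rates}
Let Assumption \ref{ass:model} hold.

(A) If $M(b)=O(b^{1+\gamma})$ as $b\to0$ for some $\gamma\in[0,1]$, then
\begin{equation}\label{eq:rate}
\omega_N(P)=O\big(N^{-2s(1+\gamma)/((4+\gamma)s+p)}\big).
\end{equation}
This is $o(N^{-1/2})$ when $3\gamma s>p$. The condition on $M$ holds in each of the following cases:
\begin{enumerate}
\item[(i)] always, with $\gamma=0$;
\item[(ii)] if $\T$ is finite and $\Pr(|(t-\tilde t)'\nu_0(X)|\le b)=O(b^\gamma)$ for all distinct $t,\tilde t\in\T$;
\item[(iii)] with $\gamma=1$, for any $\T$, if $\nu_0(X)$ has a bounded density on $\R^d$;
\item[(iv)] with every $\gamma<1$, for any $\T$ and $\nu_0$, after replacing $\nu_0$ by $\nu_0+v$, for Lebesgue-almost every $v\in\R^d$.
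\end{enumerate}

(B) If the minimizer is not unique with positive probability, then $\omega_N(P)\asymp N^{-2s/(4s+p)}$.

(C) In \eqref{eq:two}, let $g(x)=c\|x\|^{p/\gamma}$ with $c>0$, $\gamma\in(0,1]$ and $\gamma s\le p$. Then (ii) holds and \eqref{eq:rate} is the exact order of $\omega_N(P)$.

(D) In \eqref{eq:two}, let $g$ be affine and nonconstant, with a zero in $(0,1)^p$. Then $\omega_N(P)\asymp N^{-4s/(4s+p+\min(s,1))}$.
\end{proposition}

Case (ii) with $\gamma=1$ is the margin assumption of \citet{Semenova}. In Example \ref{ex:welfare}, the shift in (iv) can be read as a vector of treatment costs. Parts (C) and (D) show that the margin exponent does not determine the difficulty of inference. With $\gamma=1$ both designs obey the margin assumption, yet their moduli have different orders when $s>1$. Near ties that fill a ball can hide more heterogeneity than near ties spread along a hyperplane.

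\subsection{Asymptotic Results}

In Theorems \ref{thm:cover} and \ref{thm:length}, $C$ depends only on $(s,p,d,L,\kappa,\alpha)$.

\begin{theorem}[Uniform Coverage]\label{thm:cover}
Under Assumption \ref{ass:model}, for every first stage,
\[
\inf_{P\in\mathcal P}{\Pr}_P\big(\psi(P)\in\widehat{CI}\big)\ge1-\alpha-CN^{-1/4}.
\]
\end{theorem}

The quality of the first stage therefore affects only the length. Let
\[
\widehat\delta=\sup_x\|\widehat\nu(x)-\nu_0(x)\|,\qquad \delta_N=N^{-1/4-s/(4s+2p)} .
\]

\begin{theorem}[Length]\label{thm:length}
Let Assumption \ref{ass:model} hold and let $P\in\mathcal P$.

(A) With $r_N=\omega_N(P)+\mathcal E_P(\widehat\delta)+N^{-1}$, we have $\tau\le Cr_N$ and
\[
\E[\widehat U\mid\widehat\nu]\le C\big(r_N+N^{-1/4}r_N^{1/2}\big).
\]

(B) If $\widehat\delta=O_P(\delta_N)$, the length of $\widehat{CI}$ is $O_P(N^{-1/2}+\omega_N(P))$.

(C) If $r_N=o_P(N^{-1/2})$, $\widehat\delta=o_P(1)$ and $n_0=o(N)$, then $\widehat{CI}$ has the oracle property at $P$.
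\end{theorem}

\begin{theorem}[Lower Bound at Each Distribution]\label{thm:lower}
Under Assumptions \ref{ass:model} and \ref{ass:int}, there is $c>0$, depending on $P$, the model and $\alpha$, such that every honest interval satisfies
\[
\liminf_{N\to\infty}{\Pr}_P\Big(\mathrm{length}(CI)\ge c\,\big(N^{-1/2}+\omega_N(P)\big)\Big)\ge\tfrac12-\alpha .
\]
\end{theorem}

Theorems \ref{thm:length} and \ref{thm:lower} together determine the optimal order. The lower bound applies even to intervals designed for the particular $P$, while $\widehat{CI}$ needs no such knowledge. To see this, fix $\bar s>2s+p/2$ and take $n_0=\lfloor N/\log N\rfloor$ for large $N$. Spline regression has uniform error $O_P((\log n_0/n_0)^{\bar s/(2\bar s+p)})=o_P(\delta_N)$ when $\nu_0$ is H\"older of order $\bar s$ \citep{CC}. The resulting interval is honest over $\mathcal P$ and optimal at every such interior point.

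\begin{theorem}[Characterization of the Oracle Property]\label{thm:iff}
Under Assumptions \ref{ass:model} and \ref{ass:int}, the following are equivalent:
\begin{enumerate}
\item[(a)] $\omega_N(P)=o(N^{-1/2})$.
\item[(b)] $\widehat{CI}$ has the oracle property at $P$ whenever $n_0=o(N)$ and $\widehat\delta=O_P(\delta_N)$.
\item[(c)] Some honest interval has the oracle property at $P$.
\end{enumerate}
\end{theorem}

Where the margin assumption holds, the familiar first-stage rate is enough up to a logarithm.

\begin{corollary}[The Price of Dropping the Margin Assumption]\label{cor:third}
Let Assumption \ref{ass:model} hold.

(A) Suppose $s>p/3$ and $n_0=o(N)$. Then $\widehat{CI}$ has the oracle property at every $P$ with $M(b)=O(b^2)$ and $\widehat\delta=o_P(N^{-1/4}/\sqrt{\log N})$.

(B) Suppose $s\le p/3$ and $\kappa\le1/2$. In the model of all balanced two-arm trials obeying Assumption \ref{ass:model}, there is a distribution that satisfies the margin assumption and at which no honest interval has the oracle property.
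\end{corollary}

For comparison, one could bound the bias by combining a margin bound with the uniform rate $(\log N/N)^{s/(2s+p)}$ guaranteed by the model. That argument needs $s>p/2$. Under ties it gives length $(\log N/N)^{s/(2s+p)}$, which is polynomially longer than necessary.

In observational data, $\mu_0=(\mu_{j0})_j$ is a further vector of regression functions, with outcomes $A_j$ observed for everyone. Fit $\widehat\mu$ with values in $[\kappa^2,1]^d$ on the first fold and use it in the signals. Apply Definitions \ref{def:weights} and \ref{def:U} to the $2d$ functions $\widehat\xi=(\widehat\nu,\widehat\mu)$, with $2d$ in place of $d$ in $C_1$ and $C_2$, and with $\Delta(\widehat\nu(x),b)$ replaced by
\begin{equation}\label{eq:aug}
\Delta(\widehat\nu(x),b)+\kappa^{-2}\,b\min(b,3\sqrt d).
\end{equation}
Finally, add $\widehat U$ to the upper endpoint of \eqref{eq:ci}.

\begin{corollary}[Unknown Propensity Scores]\label{cor:prop}
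Let Assumption \ref{ass:model} hold, except that $\mu_0$ is unknown and $\xi_0=(\nu_0,\mu_0)$ obeys $[\xi_0]_s\le L$. Then Theorem \ref{thm:cover} holds for the modified interval. If $s>p/4$, so do Theorems \ref{thm:length}(B), \ref{thm:lower} and \ref{thm:iff} and Corollary \ref{cor:third}(A), with $\widehat\delta=\sup_x\|\widehat\xi(x)-\xi_0(x)\|$.
\end{corollary}

\begin{remark}[Scope of Optimality]
The upper and lower bounds match at distributions where the first stage is accurate. I do not claim that $\mathcal E_P(\widehat\delta)$ is the smallest possible price for an inaccurate one. Some price is to be expected, because the $L_1$ norm of a H\"older function is nearly as hard to estimate in the worst case as the function itself \citep{LNS}.
\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Roy model with binary outcome}

An individual chooses a sector $D\in\{0,1\}$ that maximizes the binary potential outcome $Y(D)$. A finitely supported instrument $Z$ is independent of $(Y(0),Y(1))$ given $X$. The sharp upper bound on $\Pr(Y(1)=1,Y(0)=0)$ is $\E[\min_z\nu_{z0}(X)]$, where $\nu_{z0}(x)=\Pr(Y=1,D=1\mid Z=z,X=x)$ \citep{MHM,Semenova}. This is \eqref{eq:target} with $A_z=1\{Z=z\}$, $Y_z=DY$ and $\T=\{\mathbf e_z\}_z$.

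The instrument moves $\nu_{z0}$ only through the choices of individuals who are indifferent between the sectors. If it does not affect those choices in some subpopulation, all constraints are tied there.

\begin{corollary}[Roy Model with Ties]\label{cor:roy}
Let $\mathcal P$ contain all laws that obey Assumption \ref{ass:model} and are compatible with the Roy model. Suppose that at $P$, $[\nu_0]_s<L$, both $\Pr(Y=1,D=0\mid Z,X)$ and $\Pr(Y=1,D=1\mid Z,X)$ are bounded away from zero, and the minimizing instrument value is not unique with positive probability. Then the optimal length of an honest interval at $P$ is of order $N^{-2s/(4s+p)}$. The interval $\widehat{CI}$ attains this order if $\widehat\delta=O_P(\delta_N)$.
\end{corollary}

\subsection{Horowitz--Manski--Lee bounds with discrete outcomes}

Consider the selection model of \citet{Lee} with treatment $D$, selection indicator $S$ and an outcome with finite support $\mathcal Y$. Let $s_0(x)=\Pr(S=1\mid D=0,X=x)$ and $q_y(x)=\Pr(S=1,Y=y\mid D=1,X=x)$. \citet{Semenova} shows that the sharp upper bound on the always-takers' mean treated outcome is the value $\beta_U$ of $\beta$ at which
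\[
\psi_0(\beta)=\E\Big[\min_{c\in\mathcal Y}\Big\{(c-\beta)s_0(X)+\sum_{y\in\mathcal Y}(y-c)_+q_y(X)\Big\}\Big]
\]
equals zero. After rescaling, $\psi_0(\beta)$ has the form \eqref{eq:target} with $\nu_0=(s_0,(q_y)_y)$. Let $\widehat{CI}(\beta)$ be the corresponding interval.

\begin{corollary}[Selection Bounds]\label{cor:lee}
Under Assumption \ref{ass:model} and $\E[s_0(X)]>0$, the set $\{\beta:0\in\widehat{CI}(\beta)\}$ covers $\beta_U$ with probability at least $1-\alpha-CN^{-1/4}$. Suppose also that $\nu_0(X)$ has a bounded density and that $s$, $n_0$ and $\widehat\delta$ obey the conditions of Corollary \ref{cor:third}(A). Then each $\widehat{CI}(\beta)$ has the oracle property.
\end{corollary}

Continuously distributed selection and outcome probabilities thus shorten the intervals, and coverage does not depend on them.

\appendix
\section{Proofs}\label{sec:proofs}

\paragraph{Notation.} The constants $c$ and $C$ may change from line to line. An array $(\pi_Q)$ is \emph{feasible} if it obeys the constraints in \eqref{eq:omega}. For a nonnegative array $a$, let $\Omega(a)$ be the supremum of $\sum_Q\pi_Qa_Q$ over feasible $\pi$. The map $\Omega$ is monotone, subadditive and positively homogeneous. Put $a^c_Q=\int_Q\Delta(\nu_0(x),cb_Q)\,dx$, so that $\omega_N=\Omega(a^1)$. Let $\|g\|_Q^2=|Q|^{-1}\int_Q\|g\|^2dx$. By scaling, $|\Phi_Q|\le\Lambda^2/|Q|$, and $\sup_Q\|q\|\le\Lambda\|q\|_Q$ for every vector $q$ of polynomials of degree at most $\lfloor s\rfloor$. Note that $\Lambda\ge1\ge\kappa$, $f_X\ge\kappa$ and $\mu_{j0}\ge\kappa^2$. Let $Q^*$ be the open cube concentric with $Q$ with three times its side.

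\paragraph{Auxiliary Statements.}

\begin{lemma}[Curvature]\label{lem:curv}
(i) $0\le\Delta(v,b)\le2b$. For $c\in[0,1]$, $\Gamma(v,cu)\le c\Gamma(v,u)$ and $\Delta(v,cb)\le c\Delta(v,b)$.

(ii) If $t$ minimizes $t'v$, then $0\le t'(v+u)-G(v+u)\le\Delta(v,\|u\|)$.

(iii) $\Delta(\tilde v,b)\le2\Delta(v,b+\|\tilde v-v\|)$.

(iv) $\Delta(v,b)\le\sum_{j=1}^d\Gamma(v,\sqrt d\,b\,\mathbf e_j)$.
\end{lemma}

\begin{proof}
The function $\Gamma(v,\cdot)$ is convex, even, $2$-Lipschitz and zero at zero, which gives (i). It also gives (iv), since the ball of radius $b$ lies in the convex hull of the points $\pm\sqrt d\,b\,\mathbf e_j$. The function $R(u)=t'(v+u)-G(v+u)$ is nonnegative and satisfies $R(u)+R(-u)=\Gamma(v,u)$, which gives (ii). With $w=\tilde v-v$, we have $\Gamma(\tilde v,u)=R(w+u)+R(w-u)-2R(w)$. Hence (ii) implies (iii).
\end{proof}

\begin{lemma}[The Program]\label{lem:prog}
(i) For $c,\tilde c>0$, $\Omega(a^c)\le C(\Omega(a^{\tilde c})+N^{-1})$, where $C$ depends only on $c,\tilde c,s,p$.

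(ii) For feasible $\pi$, with sums and the maximum taken over $\Q_k$,
\[
\sum\pi_Qa_Q\le\min\Big\{\sum a_Q,\ \lambda_k^{-1}\big(\max a_Q\sum a_Q\big)^{1/2}\Big\}.
\]
In particular, $\sum_{\Q_k}\pi_Qa_Q^c\le2c(N\lambda_k)^{-1/2}$.

(iii) If $a_Q>0$ for at most $I_k$ cubes in $\Q_k$, then $\Omega(a)\ge\min\{1,(I_k\lambda_k^2)^{-1/2}\}\sum_{\Q_k}a_Q$.

(iv) For each $K\ge1$ and all large $N$, $\mathcal E_P(\delta_N)\le CK^{p/(2s)}\omega_N+2/(K\sqrt N)$.
\end{lemma}

\begin{proof}
(i) Choose an integer $m\ge0$ with $\tilde c\,2^{ms}\ge c$. Given a feasible $\pi$, let $\pi^+_R$ be the largest $\pi_Q$ among the cubes $Q\subset R$ that are $m$ levels finer than $R$. Levels at least $m$ contribute at most $\sum_R\pi_R^+a_R^{\tilde c}$ to $\sum\pi_Qa^c_Q$, and $2^{-m(2s+p)}\pi^+$ is feasible. At the first $m$ levels, $\pi_Q\le1/\lambda_Q\le C/N$.

(ii) Use $\pi_Q\le1$ and the Cauchy--Schwarz inequality. For the last claim, use $a^c_Q\le2cb_kh_k^p$.

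(iii) Set $\pi_Q=\min\{1,(I_k\lambda_k^2)^{-1/2}\}$ on these cubes and zero elsewhere.

(iv) Part (iii) with $I_k=h_k^{-p}$ and monotonicity of $M$ give $M(b)\le C\omega_N(1+Nb^{2+p/(2s)})$ for $b\le1$. Let $b_*=N^{-s/(2s+p)}$. Then $\delta_N^2=b_*/\sqrt N$ and $N\delta_N^2b_*^{p/(2s)}=1$. In the representation
\begin{equation}\label{eq:E}
\mathcal E_P(\delta)=\delta^2\int_\delta^\infty M(b)\,b^{-3}\,db,
\end{equation}
use this bound for $b\le Kb_*$ and the bound $M(b)\le2b$ for $b>Kb_*$.
\end{proof}

\begin{lemma}[Overlap of Scales]\label{lem:overlap}
For every nonnegative array $y$,
\[
\sum_{Q,R}y_Qy_R\frac{|Q\cap R|^2}{|Q||R|}\le7\sum_Qy_Q^2 .
\]
The same holds with $Q^*\cap R^*$ in the numerator and a constant depending on $p$ in place of $7$.
\end{lemma}

\begin{proof}
Consider the pairs in which $R$ is $m\ge0$ levels finer than $Q$. The matrix of coefficients has row sums $1$ and column sums at most $2^{-mp}$. Its operator norm is therefore at most $2^{-mp/2}$. Summing over $m$ and both orderings gives at most $2/(1-2^{-1/2})<7$. For the enlarged cubes, the row and column sums grow by factors that depend only on $p$.
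\end{proof}

\subsection{Proofs of the Upper Bounds}

Condition on the first fold. Let $\theta=\nu_0-\widehat\nu$ and $F(x)=\operatorname{diag}(f_X(x)\mu_{j0}(x))_j$, whose diagonal entries lie in $[\kappa,1/\kappa]$. Put $m_Q=\|\Pi_Q(F\theta)\|_Q^2$. Since $\E[\varepsilon(W)\mid X=x]f_X(x)=F(x)\theta(x)$,
\[
B_k:=\E\widehat B_k=\sum_{\mathrm{level}(Q)<k}w_Qm_Q/b_Q^2 .
\]
The sequence $B_k$ is nondecreasing and the sequence $T_k$ is nonincreasing.

\begin{lemma}[Regret]\label{lem:regret}
For $k=0,\dots,J$, $\mathcal R\le T_k+B_k$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Call $Q$ \emph{good} if $Q\in\mathcal G$ and $m_Q\le b_Q^2$. On a good cube, $\theta$ is uniformly within $(1+2L)b_Q$ of a vector of polynomials $q$. Because $\kappa\|q\|_Q^2\le|Q|^{-1}\int_Qq'\Pi_Q(Fq)$,
\[
\kappa\|q\|_Q\le\|\Pi_Q(Fq)\|_Q\le b_Q+\kappa^{-1}(1+2L)b_Q .
\]
It follows that $\sup_Q\|\theta\|\le4\Lambda(1+L)\kappa^{-2}b_Q\le2^{-s}C_1b_Q$.

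\textbf{Step 2.} For each $x$, let $Q$ be the largest cube containing $x$ that is not good. Its level is at most $J$, since no cube of level $J$ is good. Then $\|\theta(x)\|\le C_1b_Q$. This follows from Step 1 applied to the parent of $Q$, or from $\|\theta\|\le2\sqrt d$ if $Q$ has level zero. By Lemma \ref{lem:curv}(ii), the regret at $x$ is at most $\Delta(\widehat\nu(x),C_1b_Q)$. Hence $\mathcal R$ is at most the sum of $\widehat a_Q$ over the cubes of level at most $J$ that are not good.

Each such cube has $w_Q=0$ or $m_Q>b_Q^2$, so $\widehat a_Q\le\widehat a_Q-w_Q+w_Qm_Q/b_Q^2$. Apply this at the levels below $k$, and add the corresponding nonnegative terms for the good cubes.
\end{proof}

\begin{lemma}[Variance]\label{lem:var}
With $\varsigma=C_2\tau/4$, $\Var(\widehat B_k)\le2\varsigma B_k+\varsigma^2$. For each $k$, $\Pr(B_k>2\widehat B_k+C_2\tau/\alpha_1)\le\alpha_1$.
\end{lemma}

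\begin{proof}
If $\tau=0$, then $\widehat B_k=B_k=0$. Otherwise, let $y_Q=w_Q/(b_Q^2|Q|)=Nw_Q/\lambda_Q$ at the levels below $k$, and zero elsewhere. By Definition \ref{def:weights}, $\|y\|_2\le N\tau$. Let $H$ be the kernel of the $U$-statistic $\widehat B_k$, and let $H_1(W)=\E[H(W,\widetilde W)\mid W]$. Since $\|\varepsilon\|^2\le4d$,
\[
|H|\le4d\Lambda^2\sum_Q\frac{y_Q}{|Q|}1\{X,\widetilde X\in Q\},\qquad |H_1|\le2\sqrt d\,\Lambda\sum_Qy_Q\sqrt{m_Q}\,1\{X\in Q\}.
\]
Put $c_*=4\sqrt7\,d\Lambda^2/\kappa$. Lemma \ref{lem:overlap} gives $\E H^2\le c_*^2\|y\|_2^2$.

Next, $\sum_{Q,R}y_Qy_R\sqrt{m_Qm_R}\,|Q\cap R|$ is a quadratic form in the vector $(\sqrt{y_Qm_Q|Q|})_Q$, whose squared norm is $B_k$. The matrix of this form has entries $\sqrt{y_Qy_R}\,|Q\cap R|/\sqrt{|Q||R|}$. By Lemma \ref{lem:overlap}, its Frobenius norm is at most $\sqrt7\|y\|_2$. Thus $\E H_1^2\le c_*\|y\|_2B_k$. Hoeffding's variance formula and $n\ge N/2$ give
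\[
\Var(\widehat B_k)\le\frac{4\E H_1^2}n+\frac{2\E H^2}{n(n-1)}\le8c_*\tau B_k+16c_*^2\tau^2 .
\]
The first claim follows from $4c_*\tau\le\varsigma$. By Chebyshev's inequality, with probability at least $1-\alpha_1$,
\[
|\widehat B_k-B_k|\le\sqrt{2\varsigma B_k/\alpha_1}+\varsigma/\sqrt{\alpha_1}\le B_k/2+2\varsigma/\alpha_1 .
\]
This implies the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
\textbf{Step 1.} I show that $\Pr(\widehat U<\mathcal R)\le\alpha_1$. Suppose $\mathcal R>0$, and let $u$ be the power of two in $(\mathcal R/2,\mathcal R]$. If $T_J>u/2$, then $u$ is not rejected. Otherwise, Lemma \ref{lem:regret} gives $B_{k(u)}\ge u/2$. The index $k(u)$ is nonrandom given the first fold, so Lemma \ref{lem:var} shows that $u$ is rejected with probability at most $\alpha_1$. If $u$ is not rejected, then $\widehat U\ge2u>\mathcal R$.

\textbf{Step 2.} The estimator $\widehat\psi$ averages $n$ independent, identically distributed and bounded variables with mean $\psi_0+\mathcal R$ and some variance $\sigma^2$. I show that
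\[
\Pr\big(|\widehat\psi-\psi_0-\mathcal R|>z\widehat\sigma/\sqrt n\big)\le\alpha-\alpha_1+CN^{-1/4}.
\]
If $\sigma<N^{-1/4}$, this follows from Chebyshev's inequality and $\widehat\sigma\ge N^{-1/8}$. Otherwise, the Berry--Esseen error is at most $C/(\sigma\sqrt n)\le CN^{-1/4}$. Moreover, $\widehat\sigma\ge\sigma$ unless $|\widehat V-\sigma^2|>N^{-1/4}$, an event of probability at most $CN^{-1/2}$.

Combine the two steps with $\mathcal R\ge0$, and average over the first fold.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:length}]
Write $\delta=\widehat\delta$ and $C_3=C_1+1$, and extend $\widehat a$ by zero beyond level $J$. Steps 1--3 prove (A).

\textbf{Step 1.} If $b_Q\ge\delta$, Lemma \ref{lem:curv}(iii) gives $\widehat a_Q\le2\kappa^{-1}a_Q^{C_3}$. If $b_Q<\delta$, parts (i) and (iii) of that lemma give $\Delta(\widehat\nu,C_1b_Q)\le2(b_Q/\delta)\Delta(\nu_0,C_3\delta)$. Therefore
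\[
\sum_{b_Q<\delta}\widehat a_Q\le CM(C_3\delta)\le C\mathcal E_P(\delta).
\]
By Lemma \ref{lem:prog}(i), $\Omega(\widehat a)\le Cr_N$.

Suppose $\tau>0$. The array $\pi_Q=w_Q/(\tau\lambda_Q^2)$ is feasible and satisfies $\sum\pi_Qw_Q=\tau$. It equals one on the cubes of $\mathcal G$ with $\widehat a_Q>w_Q$. Hence
\begin{equation}\label{eq:dual}
\sum_{Q\in\mathcal G}(\widehat a_Q-w_Q)+\tau=\sum_{Q\in\mathcal G}\pi_Q\widehat a_Q\le\Omega(\widehat a)\le Cr_N .
\end{equation}
If $\tau=0$, then \eqref{eq:dual} holds with $\pi_Q=1\{Q\in\mathcal G,\ \widehat a_Q>0\}$.

\textbf{Step 2.} Let $k_0$ be the number of levels $k<J$ with $b_k\ge\delta$. All cubes of level below $k_0$ belong to $\mathcal G$. Every other cube of level at most $J$ has $b_Q<\delta$ or has level $J$. The indicator of level $J$ is feasible, so that level contributes at most $\Omega(\widehat a)$ to $T_{k_0}$. Step 1 now gives $T_{k_0}\le Cr_N$. Since $m_Q\le\delta^2/\kappa^2$ and $w_Q\le\widehat a_Q$, \eqref{eq:E} gives
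\[
B_{k_0}\le C\delta^2\sum_{k<k_0}M(C_3b_k)/b_k^2\le C\mathcal E_P(\delta).
\]

\textbf{Step 3.} Let $u_0=\max\{2T_{k_0},\,16B_{k_0},\,4C_2\tau/\alpha_1\}$. For a power of two $u>u_0$, we have $k(u)\le k_0$. If such a $u$ is not rejected, then $\widehat B_{k(u)}\ge u/8$, and so $\widehat B_{k(u)}-B_{k(u)}\ge u/16$. By Lemma \ref{lem:var}, $\Var(\widehat B_{k(u)})\le(B_{k_0}+\varsigma)^2\le u_0^2/64$. This event therefore has probability at most $4u_0^2/u^2$. Summing over powers of two,
\[
\E\widehat U\le2u_0+\sum_{u>u_0}8u_0^2/u\le18u_0 .
\]
Since $\tau/\alpha_1\le2\tau/\alpha+N^{-1/4}\tau^{1/2}$, part (A) follows.

\textbf{Step 4.} The function $\mathcal E_P$ is nondecreasing. By \eqref{eq:E}, $\mathcal E_P(c\delta)\le c^2\mathcal E_P(\delta)$ for $c\ge1$. Thus
\begin{equation}\label{eq:Ehat}
\widehat\delta=O_P(\delta_N)\quad\text{implies}\quad\mathcal E_P(\widehat\delta)=O_P(\mathcal E_P(\delta_N)).
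\end{equation}
The length of $\widehat{CI}$ is at most $\widehat U+CN^{-1/2}$. Part (B) follows from (A), Lemma \ref{lem:prog}(iv) and the conditional Markov inequality.

\textbf{Step 5.} Under the conditions of (C), part (A) gives $\widehat U=o_P(N^{-1/2})$ and $\alpha_1=o_P(1)$. By Lemma \ref{lem:curv}, $\mathcal R\le CM(2\widehat\delta)\le Cr_N=o_P(N^{-1/2})$.

Since $\omega_N=o(N^{-1/2})$, Proposition \ref{prop:rates}(B) shows that $t_0(X)$ is almost surely the unique minimizer. At each such $x$, compactness of $\T$ implies that all minimizers of $t'v$ converge to $t_0(x)$ as $v\to\nu_0(x)$. By dominated convergence, the conditional second moment of $\widehat t(X)'\rho(W,\widehat\nu)-\rho_0(W)$ is $o_P(1)$. Hence $\widehat\sigma^2=V_0+o_P(1)$ and
\[
\widehat\psi=n^{-1}\sum_{i=1}^n\rho_0(W_i)+\mathcal R+o_P(N^{-1/2}).
\]
This average differs from the full-sample average by a centered variable with variance $V_0(1/n-1/N)=o(1/N)$. Part (C) follows.
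\end{proof}

\subsection{Proofs of the Lower Bounds}

Constants in this subsection may depend on $P$. For $\theta$ as in Assumption \ref{ass:int}, define
\[
\ell(\theta)=\E[t_0(X)'\theta(X)],\qquad \mathcal R(\theta)=\E\big[t_0(X)'(\nu_0+\theta)(X)-G((\nu_0+\theta)(X))\big]\ge0 .
\]
Then
\begin{equation}\label{eq:shift}
\psi(P_\theta)=\psi_0+\ell(\theta)-\mathcal R(\theta),\qquad \E_{P_\theta}[\rho_0(W)]=\psi(P_\theta)+\mathcal R(\theta).
\end{equation}

\begin{lemma}[Least Favorable Prior]\label{lem:prior}
Fix $K\ge1$ and $\eta\in(0,1]$. For $N\ge K$, there is a finitely supported prior on functions $\theta$ admitted by Assumption \ref{ass:int} with the following properties:
\begin{enumerate}
\item[(i)] $\sup_x\|\theta(x)\|\le C\bar b$, where $\bar b=(K/N)^{s/(2s+p)}$;
\item[(ii)] the mixture $\bar P_N$ of the laws $P_\theta^N$ satisfies $\mathrm{KL}(\bar P_N\|P^N)\le C_K\eta^2$;
\item[(iii)] $\E\,\ell(\theta)=0$ and $\E\,\mathcal R(\theta)\ge\eta\{c\,\omega_N-C(NK)^{-1/2}\}$;
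\item[(iv)] $\ell(\theta)$ and $\mathcal R(\theta)$ have variance at most $CK/N$.
\end{enumerate}
Here $c$ and $C$ do not depend on $K$, $\eta$ or $N$, and $C_K$ does not depend on $\eta$ or $N$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (construction).} Let $\varphi$ be a smooth function with values in $[0,1]$, equal to one on $[0,1]^p$ and compactly supported in $(-1,2)^p$. Let $\varphi_Q$ be its rescaled copy, which equals one on $Q$ and is supported in $Q^*$. For a finitely supported array $\chi_Q\in\{-1,0,1\}$ and a coordinate $j$, put
\[
\theta=c_0\sqrt d\ \mathbf e_j\sum_Q\chi_Qb_Q\varphi_Q .
\]
The part of the sum at level $k$ is bounded by $Ch_k^s$. Its derivatives of order $r=\lfloor s\rfloor+1$ are bounded by $Ch_k^{s-r}$. On a cube of side $h$, approximate the levels with $h_k>h$ by Taylor polynomials and the other levels by zero. The error is at most
\[
Cc_0\Big(\sum_{h_k>h}h^rh_k^{s-r}+\sum_{h_k\le h}h_k^s\Big)\le Cc_0h^s .
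\]
Fix $c_0>0$ so small that every such $\theta$ is admitted by Assumption \ref{ass:int}.

By Lemma \ref{lem:prog}(i), $\Omega(a^{c_0})\ge c\,\omega_N-1/N$. By Lemma \ref{lem:prog}(ii), the levels with $\lambda_k>K$ contribute at most $C(NK)^{-1/2}$ to this program. Using Lemma \ref{lem:curv}(iv), we can therefore choose $j$ and a finitely supported feasible $\pi$, vanishing where $\lambda_Q>K$, such that
\begin{equation}\label{eq:choice}
\sum_Q\pi_Q\int_Q\Gamma(\nu_0(x),c_0\sqrt d\,b_Q\mathbf e_j)\,dx\ge c\,\omega_N-C(NK)^{-1/2}.
\end{equation}
Let the $\chi_Q$ be independent with $\Pr(\chi_Q=1)=\Pr(\chi_Q=-1)=\eta\pi_Q/2$. All sums below run over the support of $\pi$, where $b_Q\le\bar b$. This gives (i).

\textbf{Step 2 (divergence).} Since $P_\theta$ preserves the covariate law, $\E[\zeta\mid X]=0$. Let $\tilde\theta$ be an independent draw from the prior, with coefficients $\tilde\chi$, and let $\langle\theta,\tilde\theta\rangle=\E_P[(\theta(X)'\zeta)(\tilde\theta(X)'\zeta)]$. The mean of $d\bar P_N/dP^N$ under $P_{\tilde\theta}^N$ is $\E_\theta(1+\langle\theta,\tilde\theta\rangle)^N$. By Jensen's inequality,
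\[
\mathrm{KL}(\bar P_N\|P^N)\le\E_{\tilde\theta}\log\E_\theta\exp\big(N\langle\theta,\tilde\theta\rangle\big).
\]
Write $N\langle\theta,\tilde\theta\rangle=\sum_{Q,R}\Sigma_{QR}\chi_Q\tilde\chi_R$. Because $\zeta$ and $f_X$ are bounded,
\[
|\Sigma_{QR}|\le CNb_Qb_R|Q^*\cap R^*|=C\sqrt{\lambda_Q\lambda_R}\,\frac{|Q^*\cap R^*|}{\sqrt{|Q||R|}} .
\]
In particular, $\sum_R|\Sigma_{QR}|\le CNb_Q|Q|\bar b\le CK$. For $|x|\le CK$,
\[
\log\E e^{x\chi_Q}\le\eta\pi_Q(\cosh x-1)\le C_K\eta\pi_Qx^2 .
\]
Apply this with $x=\sum_R\Sigma_{QR}\tilde\chi_R$, and then use Lemma \ref{lem:overlap} with $y_Q=\pi_Q\lambda_Q$. The result is
\[
\mathrm{KL}(\bar P_N\|P^N)\le C_K\eta^2\sum_{Q,R}\pi_Q\pi_R\Sigma_{QR}^2\le C_K\eta^2\sum_Q\pi_Q^2\lambda_Q^2\le C_K\eta^2 .
\]

\textbf{Step 3 (mean).} Symmetry gives $\E\,\ell(\theta)=0$. Fix $x$, let $Q_k$ be its cube at level $k$, and put $\Gamma_k=\Gamma(\nu_0(x),c_0\sqrt d\,b_k\mathbf e_j)$. The integrand of $\mathcal R(\theta)$ is convex in $\theta(x)$. Condition on all the $|\chi_Q|$, and apply Jensen's inequality to all signs except that of $\chi_{Q_k}$. The conditional mean of the integrand is then at least $|\chi_{Q_k}|\Gamma_k/2$ for each $k$. Since $\Gamma_{k+1}\le2^{-s}\Gamma_k$,
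\[
\max_k|\chi_{Q_k}|\Gamma_k\ge(1-2^{-s})\sum_k|\chi_{Q_k}|\Gamma_k .
\]
Take expectations, integrate against $f_X\ge\kappa$, and use \eqref{eq:choice}. This gives (iii).

\textbf{Step 4 (variance).} Changing one $\chi_Q$ changes $\ell$ and $\mathcal R$ by at most $Cb_Q|Q|$. The Efron--Stein inequality bounds both variances by
\[
C\sum_{k:\lambda_k\le K}b_k^2h_k^p=\frac CN\sum_{k:\lambda_k\le K}\lambda_k\le\frac{CK}N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\epsilon=(1-2\alpha)/4$.

\textbf{Step 1.} Suppose a prior has a mixture within total variation distance $\epsilon$ of $P^N$, and gives probability at least $1-\epsilon$ to $\{\psi(P_\theta)\le\psi_0-u\}$. Under the mixture, the lower endpoint of an honest interval is at most $\psi_0-u$ with probability at least $1-\alpha-\epsilon-o(1)$. Under $P$, this probability is at least $1-\alpha-2\epsilon-o(1)$. The interval also covers $\psi_0$ with probability at least $1-\alpha-o(1)$. Its length is therefore at least $u$ with probability at least $1/2-\alpha-o(1)$.

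\textbf{Step 2.} Apply Lemma \ref{lem:prior} with $K=1$ and with $\eta$ so small that Pinsker's inequality gives distance at most $\epsilon$. By \eqref{eq:shift} and Chebyshev's inequality, there is $C^*$ such that Step 1 applies with $u=c\,\omega_N$ whenever $\omega_N\ge C^*N^{-1/2}$.

\textbf{Step 3.} Since $t_0$ is not almost surely zero and polynomials are dense in $L_2$, there is a polynomial $\theta_1$ with $\ell(\theta_1)<0$. For small $c_1>0$ and large $N$, the function $\theta=c_1N^{-1/2}\theta_1$ is admitted by Assumption \ref{ass:int}. It satisfies $\mathrm{KL}(P_\theta^N\|P^N)\le Cc_1^2$ and $\psi(P_\theta)\le\psi_0-cN^{-1/2}$. Thus Step 1 also applies with $u=cN^{-1/2}$. This covers the values of $N$ not covered by Step 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Suppose (a) holds. Letting $N\to\infty$ and then $K\to\infty$ in Lemma \ref{lem:prog}(iv) gives $\mathcal E_P(\delta_N)=o(N^{-1/2})$. Then \eqref{eq:Ehat} and Theorem \ref{thm:length}(C) give (b).

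Suppose (b) holds. Take the first stage that always returns the regression function of this particular $P$. The resulting interval is honest by Theorem \ref{thm:cover}, which gives (c).

Finally, suppose that (c) holds and that $\sqrt N\omega_N\ge\epsilon>0$ along a subsequence. Apply Lemma \ref{lem:prior} with $\eta=1$ and with $K$ so large that $\sqrt N\,\E\mathcal R(\theta)\ge2c_1$ along the subsequence, for some $c_1>0$. By part (iv) of that lemma and Cantelli's inequality, the event $\{\sqrt N\mathcal R(\theta)\ge c_1\}$ has prior probability at least some $c_2>0$.

For any event $E$,
\[
\bar P_N(E)\log\frac1{P^N(E)}\le\mathrm{KL}(\bar P_N\|P^N)+\log2 .
\]
Events of vanishing probability under $P^N$ therefore have vanishing probability under $\bar P_N$. In particular, the oracle expansion of the endpoints also holds under $\bar P_N$.

We have $V_0>0$, because the mean of $\rho_0$ changes in the direction $\theta_1$ of the previous proof. The variable $\rho_0$ is bounded. By Lemma \ref{lem:prior}(i), its variance under $P_\theta$ tends to $V_0$ uniformly over the support of the prior. By \eqref{eq:shift} and the Berry--Esseen theorem, the coverage averaged over the prior equals
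\[
\Pr\Big(\big|\mathcal Z+\sqrt{N/V_0}\,\mathcal R(\theta)\big|\le z_{1-\alpha/2}\Big)+o(1),
\]
where $\mathcal Z$ is standard normal and independent of $\theta$. The probability is at most
\[
(1-c_2)(1-\alpha)+c_2\Pr\big(|\mathcal Z+c_1/\sqrt{V_0}|\le z_{1-\alpha/2}\big)<1-\alpha .
\]
This contradicts honesty, so (c) implies (a).
\end{proof}

\subsection{Proofs of the Proposition and the Corollaries}

\begin{proof}[Proof of Proposition \ref{prop:rates}]
\textbf{Step 1.} By Lemma \ref{lem:prog}(ii) and $a_Q^1\le2b_kh_k^p$, level $k$ contributes at most
\[
C\min\big\{b_k^{1+\gamma},\ N^{-1}b_k^{\gamma/2-1-p/(2s)}\big\}
\]
to \eqref{eq:omega}. The first expression decreases geometrically in $k$, and the second increases geometrically. They cross at $b_k\asymp N^{-2s/((4+\gamma)s+p)}$, which proves \eqref{eq:rate}.

\textbf{Step 2.} Case (i) is Lemma \ref{lem:curv}(i). In case (ii), $\Delta(v,b)=0$ when all pairwise gaps $|(t-\tilde t)'v|$ exceed $2b$. Otherwise $\Delta(v,b)\le2b$, so $M(b)=O(b^{1+\gamma})$.

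For a concave $1$-Lipschitz function on the line, the integral of the negative second difference with step $b$ equals $b^2$ times the total change in slope. It is therefore at most $2b^2$. By Lemma \ref{lem:curv}(iv) and Fubini's theorem, $\int_E\Delta(v,b)\,dv\le C_Eb^2$ for every bounded $E\subset\R^d$. This proves (iii).

Let $M_v$ be the function $M$ computed from $\nu_0+v$. The same bound shows that $\sum_kb_k^{-1-\gamma}M_v(b_k)$ is locally integrable in $v$ for each $\gamma<1$. It is thus finite for almost every $v$, simultaneously for all rational $\gamma<1$. This proves (iv).

\textbf{Step 3.} If $t$ and $\tilde t$ both minimize $t'v$, then $\Delta(v,b)\ge b\|t-\tilde t\|$. In case (B), therefore, $M(b)\ge cb$. Lemma \ref{lem:prog}(iii) at level $J$ gives $\omega_N\ge cb_J\asymp N^{-2s/(4s+p)}$. The upper bound is \eqref{eq:rate} with $\gamma=0$.

\textbf{Step 4.} In case (C), the set $\{|g|\le b\}$ is the part of a ball of radius of order $b^{\gamma/p}$ that lies in the unit cube. Thus (ii) holds, and $M(b)\asymp b^{1+\gamma}$ by \eqref{eq:two}. Since $\gamma s\le p$, the radius at $b=b_k$ is at least of order $h_k$. We may therefore take $I_k\le Cb_k^\gamma h_k^{-p}$. At the crossing level of Step 1, $I_k\lambda_k^2\le C$, and Lemma \ref{lem:prog}(iii) gives the matching lower bound.

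\textbf{Step 5.} In case (D), the set $\{|g|\le b\}$ is a slab of width of order $b$. Hence $M(b)\asymp b^2$, and
\[
I_k\le C\max(b_k,h_k)h_k^{-p},\qquad a_Q^1\le Cb_k\min(b_k,h_k)h_k^{p-1}.
\]
Parts (ii) and (iii) of Lemma \ref{lem:prog} show that the largest contribution of level $k$ is of order
\[
b_k^2\min\big\{1,\ (N^2h_k^{4s+p+\min(s,1)})^{-1/2}\big\}.
\]
Both the sum and the maximum of these terms have the stated order.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:third}]
(A) The bound $M(b)\le C\min(b^2,b)$ gives $\mathcal E_P(\delta)\le C\delta^2\log(2+1/\delta)$. Apply Proposition \ref{prop:rates}(A) and Theorem \ref{thm:length}(C).

(B) Let $X$ be uniform and $Y\in\{-1,1\}$, with $\nu_{10}(x)=c\|x\|^p$ and $\nu_{20}=0$. The function $\|x\|^p$ is H\"older of order $p>s$. For small $c$, Assumptions \ref{ass:model} and \ref{ass:int} therefore hold. Proposition \ref{prop:rates}(C) gives $\omega_N\asymp N^{-4s/(5s+p)}$, which is not $o(N^{-1/2})$. Apply Theorem \ref{thm:iff}.
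\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:prop}]
Given $X=x$, the bias of the signal is the regret at $x$ plus
\[
\sum_j\widehat t_j(\mu_{j0}-\widehat\mu_j)(\nu_{j0}-\widehat\nu_j)/\widehat\mu_j .
\]
Its absolute value is at most \eqref{eq:aug} evaluated at $b=\|\widehat\xi(x)-\xi_0(x)\|\le3\sqrt d$. Redefine $\mathcal R$ as the integrated absolute bias.

Lemmas \ref{lem:regret} and \ref{lem:var} and the proofs of Theorems \ref{thm:cover} and \ref{thm:length} use $\Delta$ only through this pointwise bound and Lemma \ref{lem:curv}(i) and (iii). The latter hold for \eqref{eq:aug}, with $Cb$ in place of $2b$. These proofs therefore apply to the modified interval.

The added term increases the modulus by at most $C\sum_k\min\{b_k^2,N^{-1}h_k^{-p/2}\}\le CN^{-4s/(4s+p)}$, by Lemma \ref{lem:prog}(ii). It increases $\mathcal E_P(\delta)$ by at most $C\delta^2\log(2+1/\delta)$. Both increments are $o_P(N^{-1/2})$ under the stated conditions. The lower bounds use only laws with the same propensity scores as $P$, so they are unchanged.
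\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:roy}]
A law is compatible with the Roy model if and only if $\Pr(Y=1\mid Z,X)$ does not depend on $Z$. Necessity follows from $Y=\max(Y(0),Y(1))$. For sufficiency, set $Y(0)=Y(1)=Y$. Take
\[
\zeta_z=1\{Z=z\}\,Y\Big(\frac D{\nu_{z0}(X)}-\frac{1-D}{\Pr(Y=1,D=0\mid Z=z,X)}\Big).
\]
This perturbation adds $\theta_z$ to $\nu_{z0}$ and leaves the law of $(X,Z,Y)$ unchanged. Thus Assumption \ref{ass:int} holds. Apply Proposition \ref{prop:rates}(B) and Theorems \ref{thm:cover}--\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lee}]
The constant in Theorem \ref{thm:cover} does not depend on $\T$. Applying that theorem at $\beta=\beta_U$ gives the first claim. The second follows from case (iii) of Proposition \ref{prop:rates}(A) and Corollary \ref{cor:third}(A).
\end{proof}

\end{document}
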